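# Best-of-K Bandits from Winners Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Best-of-K game with independent arms taking values in $[0,1]$, where a query of at most $k$ arms reveals only which arm was largest. Simchowitz, Jamieson and Recht asked whether finding the $k$-set of largest expected maximum is well-posed under this feedback. We show that every algorithm loses, in the worst case, an additive $\rho^*\approx0.323$, however many queries it makes. This constant is exact as $k\to\infty$: any larger loss is attainable with polynomially many queries. We then consider the median of the maximum, an objective that does not depend on the unknown scale of the rewards. Here accuracy $\epsilon$ requires $\exp(\Omega(\epsilon^{-2}))$ queries, and is unattainable for $\epsilon\le c/\sqrt k$, even if the arms follow two known distributions. For large $k$, our algorithm matches this exponent up to logarithmic factors.

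## 1 Introduction

This paper concerns the Best-of-K problem of Simchowitz, Jamieson and Recht [1]: among $n$ arms $X_1,\dots,X_n$, find a set $S$ of $k$ arms maximizing $\mathbb E[\max_{i\in S}X_i]$. We work with their *marked-bandit* feedback, shown in Figure 1, which names a maximizer and withholds its value.

For independent Bernoulli arms, [1] gives an efficient algorithm under this feedback. That paper closes by asking whether the problem is even well-posed for general product measures on $[0,1]^n$. We show that it is not, and we determine how much of the guarantee survives.

> **Best-of-$k$ game with marked feedback.** In each round:
> 1. The player picks a nonempty $S\subseteq[n]$ with $|S|\le k$.
> 2. Nature draws a fresh $X\sim\nu$.
> 3. The player sees a uniform element of $\arg\max_{i\in S}X_i$, or $\emptyset$ if the maximum is $0$.
>
> *Figure 1. The game. Section 4 treats the variant that requires $|S|=k$.*

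### 1.1 Motivation

A user who is shown $k$ items clicks on the one she likes best. The platform cares how much she likes it, but records only the click. Likewise, an outside observer of an auction sees who won and not what was bid.

Applying one increasing map to all rewards leaves such records unchanged, so some loss is to be expected. However, a slate of $k$ items can hedge among the possible scales. We ask how well it can hedge, and whether the record of winners suffices to find the hedge.

### 1.2 Problem Description

Let $\nu$ be a product measure on $[0,1]^n$, and write $\mu(S)=\mathbb E[\max_{i\in S}X_i]$. An algorithm may be adaptive and randomized. It stops almost surely and returns a set $\widehat S$ with $|\widehat S|\le k$. Logarithms are natural, and $c,C$ denote positive absolute constants.

**Definition 1 (Error).** The *error* of an algorithm on $\nu$ is $\max_{|S|\le k}\mu(S)-\mathbb E[\mu(\widehat S)]$. The minimax error, with no limit on the number of queries, is
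$$\rho_k=\sup_{n\ge k}\ \inf_{\text{algorithms}}\ \sup_\nu\ \text{error}.$$

We also use a scale-free objective, in the style of quantile bandits [7].

**Definition 2 (Median objective).** Let $v^*$ be the largest $v$ such that $\mathbb P(\max_{i\in S}X_i\ge v)\ge1/2$ for some $S$ with $|S|\le k$. A set $S$ is *$\epsilon$-good* if $\mathbb P(\max_{i\in S}X_i\ge v^*)\ge 1/2-\epsilon$.

Finally, let
$$I(r)=\int_0^{1-r}\frac{du}{(r+u)\log(1/u)},\qquad 0<r<1. \tag{1}$$
This function decreases continuously and strictly from $\infty$ to $0$. We define $\rho^*\approx0.323$ by $I(\rho^*)=1$.

### 1.3 Related Work

Independent real-valued arms have been studied with semi-bandit feedback [2, 3], and with feedback that gives both the winner and its value [4].

The closest work on winners alone is by Blum, Mansour and Morgenstern [5]. They observe that winners' identities do not determine the distributions, and they get around this by inserting a competitor of known value. The qualitative obstacle of scale is therefore not new. Cesa-Bianchi and Papini [6] use indistinguishable instances to prove linear regret bounds in an adversarial model with Plackett–Luce winners. We know of no earlier bound on $\rho_k$, or on the cost of the median objective under marked feedback.

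Several of our tools come from elsewhere.

- Measuring loss over all values consistent with ordinal data is the viewpoint of implicit utilitarian voting [8]. Our first lower bound equalizes regret across thresholds, as in robust pricing [9].
- Our second lower bound is a moment-matching argument, with the Chebyshev scale $\sqrt k$ familiar from [10].
- Our algorithm subsamples and extrapolates, as in lossy population recovery [11]. Its step polynomial follows the recipe of [12], and its cutoff set resembles an approximately stable committee [13].

### 1.4 Our Contributions

- We prove that $\rho^*\le\rho_k\le\rho^*+Ck^{-c}$. Thus $\rho^*$ is a sharp threshold. A smaller error is impossible, and any fixed larger error takes $\mathrm{poly}(n)$ queries once $k$ is large.
- We exhibit a second obstacle, unrelated to scale. Finding an $\epsilon$-good set takes $\exp(\Omega(\epsilon^{-2}))$ queries, and is impossible for $\epsilon\le c/\sqrt k$. For $k\ge\epsilon^{-C}$, we show that $\mathrm{poly}(n)\exp(\tilde O(\epsilon^{-2}))$ queries suffice.
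- We show that if every query must contain exactly $k$ arms, then even a $1/5$-good set cannot be found, for any $k$.

## 2 Lower Bounds for Real-Valued Arms

To see the difficulty, take $k=1$. Let one arm pay $v_1$ with probability $1/2$ and otherwise $0$, and let another always pay $v_2\in(0,v_1)$. If $(v_1,v_2)$ is near $(1,1)$, the safe arm is better by about $1/2$. If it is near $(1,0)$, the risky arm is better by about $1/2$. Comparisons between the arms cannot separate these cases.

For larger $k$, the player can divide the slate between safe and risky arms. Our construction offers so many levels of risk that the slate cannot cover them all.

**Theorem 2.1 (Expected reward).** *For every $r\in(0,\rho^*)$ there is an integer $J$ with the following property. For all $k\ge1$ and $n\ge Jk$, every algorithm has error greater than $r$ on some product measure in which each arm takes at most two values.*

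The proof is in Appendix A. It applies even if each query reveals the full ranking of all $n$ arms.

### 2.1 Comparison with Known Upper Bounds

If all arms take values in $\{0,1\}$ and the best set is unique, the algorithm of [1] identifies it. Theorem 2.1 shows that merely letting the nonzero value depend on the arm forces a constant error. If values are observed, the error again tends to zero, and $\tilde O(\sqrt{nT})$ regret is possible with semi-bandit feedback [3].

Multiplicative guarantees fare worse. With values, the greedy algorithm gives a ratio approaching $1-1/e$. With winners alone and $n$ a multiple of $k$, the best worst-case ratio is exactly $k/n$, which needs no queries at all (Remark A.1).

### 2.2 Is the Unknown Scale the Only Obstacle?

The family of $\epsilon$-good sets is invariant under increasing bijections of $[0,1]$. One might therefore expect the median objective to be easy. It is not.

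**Theorem 2.2 (Median).** *There is $c>0$ such that the following holds for all $k\ge2$, $n\ge2k$ and $0<\epsilon\le c$. There are product measures $\nu_+$ and $\nu_-$, differing only by a relabeling of the arms, for which:*

1. *Any algorithm that returns an $\epsilon$-good set with probability at least $3/4$ under both measures makes at least $c\exp(c/\epsilon^2)$ queries in expectation.*
2. *If $\epsilon\le c/\sqrt k$, no algorithm returns an $\epsilon$-good set with probability greater than $1/2$ under both.*

The construction, in Appendix B, has two groups of $k$ arms, all with densities between $1/2$ and $3/2$. Their distribution functions weave around each other, and the feedback barely reveals which one leads at the median.

**Remark 2.1.** Transform the rewards by an increasing bijection of $[0,1]$ that approximates the step at $v^*$. The feedback is unchanged, and $\mu(S)$ approaches the original $\mathbb P(\max_{i\in S}X_i\ge v^*)$. Hence both bounds also apply to finding a set whose expected reward is within $\epsilon/2$ of optimal, even when the distributions are known up to relabeling.

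## 3 Best of K with Winners Alone

We now show that these two obstacles account for the difficulty of the problem when $k$ is large.

### 3.1 Results

**Theorem 3.1.** *There is $C$ such that the following holds for $\epsilon,\delta\in(0,1/2]$ and $n\ge k\ge\epsilon^{-C}$. Let*
$$T=n^6\exp\!\big(C\epsilon^{-2}\log^3(1/\epsilon)\big).$$

1. *There is an algorithm that makes at most $T$ queries and has error at most $\rho^*+\epsilon$ on every product measure.*
2. *There is an algorithm that makes at most $T\log(1/\delta)$ queries and, on every product measure, returns an $\epsilon$-good set with probability at least $1-\delta$.*

No continuity, gap or ordering assumption is needed. Together with Theorem 2.1, this gives our main result.

**Corollary 3.2.** *For every $k$, $\rho^*\le\rho_k\le\rho^*+Ck^{-c}$. In particular, $\lim_{k\to\infty}\rho_k=\rho^*$.*

### 3.2 Algorithm

It helps to view a query as a race. Let $\bar X$ have the average of the $n$ marginal laws. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and define the *arrival time*
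$$\tau_i=\Psi(X_i,U_i),\qquad \Psi(x,u)=\mathbb P(\bar X>x)+u\,\mathbb P(\bar X=x).$$
Replace any feedback $\emptyset$ by a uniform element of the query. The feedback then has the law of the first arm to arrive. Moreover, with $t(v)=\mathbb P(\bar X\ge v)$, the events $\{X_i\ge v\}$ and $\{\tau_i\le t(v)\}$ agree almost surely. Write
$$q_i(t)=\mathbb P(\tau_i\le t),\qquad L_S(t)=\sum_{i\in S}q_i(t),\qquad p_S(t)=\prod_{i\in S}(1-q_i(t)).$$

The player has no clock, so the algorithm uses a set of arms as one. Suppose a query contains $i$, and contains each $j\ne i$ independently with probability $w_j$. Then
$$\mathbb P(i\text{ wins})=\int_0^1\prod_{j\ne i}\big(1-w_jq_j(t)\big)\,dq_i(t). \tag{2}$$
We subsample a set $S$ at several rates and take a signed combination of these probabilities. This approximately turns the integrand into the indicator of $L_S(t)\le\ell$. The resulting procedure, Measure$(S,\ell)$, estimates each $q_i$ near the time when $L_S$ reaches $\ell$ (Lemma C.3).

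The approximation is valid only while each $q_j(t)$ is small. We therefore begin by finding a small *cutoff set* $B$ that very likely has an arrival before any other $q_j$ becomes large. The parameters $m,k',\lambda,\Lambda,\beta$ are set in Appendix C.1.

> **Algorithm 1: Cutoff**
> 1. Let $A$ be any set of $m$ arms.
> 2. For each $i\notin A$, estimate the probability that $i$ beats a subsample of $A$ at rate $1/(2\Lambda)$. Call $i$ a *challenger* if the estimate exceeds $3\beta/8$.
> 3. If there are at least $m$ challengers, replace $A$ by $m$ of them and go to step 2.
> 4. Return $B=A\cup\{\text{challengers}\}$.

Next, for each level $\ell$, we find a set that reaches about $\ell$ nearly as early as any set can.

> **Algorithm 2: Level$(\ell)$**
> 1. Let $S$ be any $k'$ arms outside $B$.
> 2. Run Measure$(S,\ell)$ to get estimates $\hat q_i$ for $i\notin B$. Let $S'$ hold the $k'$ largest.
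> 3. If $\sum_{i\in S'}\hat q_i\ge\ell+3\epsilon$, replace $S$ by $S'$ and go to step 2.
> 4. Return $S$.

Finally, we mix the levels. For $0<r<1$, put
$$g_r(x)=\max\{0,-\log(r+e^{-x})\},\qquad\text{so that}\qquad\int_0^\infty\frac{dg_r(x)}{x}=I(r). \tag{3}$$
The identity follows by substituting $u=e^{-x}$. The function $g_r$ is bounded, nondecreasing, $1$-Lipschitz, and zero near the origin. Write $g=g_{\rho^*}$.

> **Algorithm 3: Mix**
> 1. Let $B$ be the output of Cutoff.
> 2. For $1\le j\le J=\lfloor\lambda/\epsilon\rfloor$, let $\ell_j=j\epsilon$, $S_j=\mathrm{Level}(\ell_j)$ and $\alpha_j=(g(\ell_j)-g(\ell_{j-1}))/\ell_j$, where $\ell_0=0$.
> 3. Form $R$ by including each arm $i$ independently with probability $\sum_j\alpha_j\mathbf 1\{i\in S_j\}$.
> 4. Return $B\cup R$ if it has at most $k$ arms, and $B$ otherwise.

For the median, we instead return $B\cup S_j$ for a single level $j$, chosen in Appendix C.5.

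## 4 Lower Bound for Queries of Size Exactly $k$

Both conventions on query size, at most $k$ and exactly $k$, appear in [1]. Our algorithm relies on the freedom to query fewer than $k$ arms. For the median objective, this freedom is necessary.

**Theorem 4.1 (Exact size).** *Let $k\ge1$ and $n=2k$. There are two product measures, differing only by a relabeling, under which every query of size exactly $k$ has the same feedback law. For $\epsilon<2^{-1/2}-1/2\approx0.207$, no set is $\epsilon$-good under both.*

Theorem 2.1 also holds in this variant, but we do not know whether $\rho^*$ remains attainable there. We also leave open the value of $\rho_k$ for fixed $k\ge2$, and whether error $\rho^*+\epsilon$ can be reached with $\mathrm{poly}(n/\epsilon)$ queries. Finally, the exponent in our condition $k\ge\epsilon^{-C}$ is large, whereas Theorem 2.2 only forces $k=\Omega(\epsilon^{-2})$ for the median.

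## A Proof of Theorem 2.1: Lower Bound for the Expected Reward

**Step 1: Construction.** Let $\lambda_j=j/\sqrt J$ for $0\le j\le J$. Take disjoint groups $G_1,\dots,G_J$ of $k$ arms each, and values $1\ge v_1>\dots>v_J>0$. An arm of $G_j$ equals $v_j$ with probability $1-e^{-\lambda_j/k}$, and is $0$ otherwise. All remaining arms are $0$.

The feedback law does not depend on $(v_j)$, so neither does the law of $\widehat S$. Put
$$\alpha_j=\mathbb E|\widehat S\cap G_j|/k,\qquad A_j=\sum_{i\le j}\alpha_i\lambda_i.$$
Then $\sum_j\alpha_j\le1$.

**Step 2: One constraint per threshold.** Suppose the error is at most $r$ for every choice of values. Fix $j$, and let $v_1,\dots,v_j\to1$ and $v_{j+1},\dots,v_J\to0$. Comparing $\widehat S$ with $G_j$ and applying Jensen's inequality,
$$r\ \ge\ \mathbb E\exp\Big(-\sum_{i\le j}\lambda_i|\widehat S\cap G_i|/k\Big)-e^{-\lambda_j}\ \ge\ e^{-A_j}-e^{-\lambda_j}.$$
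Since $A_j\ge0$, this gives $A_j\ge g_r(\lambda_j)$.

**Step 3: The constraints exceed the budget.** Summation by parts gives
$$1\ge\sum_j\alpha_j=\frac{A_J}{\lambda_J}+\sum_{j=1}^{J-1}A_j\Big(\frac1{\lambda_j}-\frac1{\lambda_{j+1}}\Big)\ge\sum_{j=1}^J\frac{g_r(\lambda_j)-g_r(\lambda_{j-1})}{\lambda_j}.$$
By (3), the right side tends to $I(r)>1$ as $J\to\infty$. This is a contradiction for some $J$ depending only on $r$. ∎

**Remark A.1 (Ratios).** Let $n=Jk$, and take instead $\lambda_j=\xi^{J+1-j}$ with $\xi$ small. Some $j$ has $\alpha_j\le1/J$. At that threshold, the ratio $\mathbb E\mu(\widehat S)/\mu(G_j)$ is at most $A_j/(1-e^{-\lambda_j})\le1/J+O(\xi)$. Conversely, a uniformly random $k$-set contains the overall winner with probability $k/n$, so it attains the ratio $k/n$.

## B Proof of Theorem 2.2: Lower Bound for the Median

**Step 1: Construction.** Fix an integer $\omega\ge\sqrt k$ and let $h=1/(8\omega)$. Parametrize $u\in[0,1]$ by $u=\cos^2(\theta/2)$ with $\theta\in[0,\pi]$. Define
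$$\phi(x)=\cos x\sin^2x=\tfrac14(\cos x-\cos3x),\qquad f(u)=h\sin\theta\;\phi(\omega\theta).$$
We have $|\phi'|\le1$ and $|\phi(\omega\theta)|\le|\sin\omega\theta|\le\omega\sin\theta$. Hence $|df/d\theta|\le2h\omega\sin\theta$. Since $|du/d\theta|=\frac12\sin\theta$, it follows that $|f'(u)|\le1/2$. Also $f(0)=f(1)=0$. Thus $F_\pm(u)=u\pm f(u)$ are distribution functions with densities in $[1/2,3/2]$.

Under $\nu_+$, arms $1,\dots,k$ have law $F_+$ and arms $k+1,\dots,2k$ have law $F_-$. Under $\nu_-$, the two laws are exchanged. All other arms are $0$.

**Step 2: A formula for the feedback.** Consider a query with $a$ arms from the first group and $b$ from the second. If $ab=0$, its feedback law is the same under both measures. Otherwise the winner is uniform within the winning group. The total variation distance between the two feedback laws is then $|D|$, where
$$D=W(1)-W(-1),\qquad W(z)=\int_0^1(u-zf)^b\,d\big((u+zf)^a\big).$$
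Differentiating and integrating by parts, with $f(0)=f(1)=0$,
$$W'(z)=-2ab\int_0^1f\,(u+zf)^{a-1}(u-zf)^{b-1}\,du.$$
Define
$$G_s(\theta)=\sin^2\theta\,(u+s\sin\theta)^{a-1}(u-s\sin\theta)^{b-1},\qquad\chi_s(x)=\operatorname{sign}(\phi(x))\,\mathbf 1\{h|\phi(x)|>|s|\}.$$
Integrate $W'$ over $z\in[-1,1]$ and substitute $s=zh\phi(\omega\theta)$. Since $G_s(-\theta)=G_{-s}(\theta)$ and $\phi$ is even, we may extend the $\theta$ integral to a full period:
$$D=-\frac{ab}2\int_{-h}^h\int_{-\pi}^\pi G_s(\theta)\,\chi_s(\omega\theta)\,d\theta\,ds.$$

Now $|\chi_s|\le1$ and $\chi_s(x+\pi)=-\chi_s(x)$. So the Fourier coefficients of $\chi_s(\omega\theta)$ have modulus at most $1$ and are supported on nonzero multiples of $\omega$. Therefore
$$|D|\le abh\sup_{|s|\le h}\sum_{l\ne0}\Big|\int_{-\pi}^\pi G_s(\theta)e^{il\omega\theta}\,d\theta\Big|. \tag{4}$$
The function $G_s$ is a trigonometric polynomial of degree at most $N:=a+b\le k$. Hence
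$$D=0\quad\text{if }\omega>k. \tag{5}$$

**Step 3: The case $\sqrt k\le\omega\le k$.** Let $y=\omega/k\le1$, and note that $h\le y/8$. Put $\zeta=\theta\pm iy$ and $\sigma=|\sin(\theta/2)|\ge|\theta|/\pi$. We use
$$|\cos^2(\zeta/2)|=1-\sigma^2+\sinh^2(y/2),\qquad|\sin\zeta|^2=\sin^2\theta+\sinh^2y.$$
For $|s|\le h$, these give
$$|\cos^2(\zeta/2)+s\sin\zeta|\le1-\sigma^2+\sinh^2(y/2)+2h\sigma+h\sinh y\le1-\frac{\sigma^2}2+\frac{y^2}2.$$
The last step uses $2h\sigma\le\sigma^2/2+y^2/32$, $\sinh^2(y/2)\le0.28y^2$ and $h\sinh y\le0.15y^2$. Consequently,
$$\int_{-\pi}^\pi|G_s(\theta\pm iy)|\,d\theta\le e^{ky^2/2}\int_{-\pi}^\pi(\theta^2+2y^2)e^{-(N-2)\theta^2/(2\pi^2)}d\theta\le Ce^{ky^2/2}N^{-3/2}(1+ky^2).$$

In the $l$-th term of (4), shift the contour to imaginary part $y\operatorname{sign}(l)$. This gains a factor $e^{-|l|\omega y}$. We have $\omega y=ky^2=\omega^2/k\ge1$ and $abhN^{-3/2}\le h\sqrt k\le1$. Summing over $l$,
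$$|D|\le C(1+\omega^2/k)\,e^{-\omega^2/(2k)}\le C'e^{-\omega^2/(4k)}. \tag{6}$$
By (5), this bound holds for every $\omega\ge\sqrt k$.

**Step 4: Choice of frequency.** Let $u_0=2^{-1/k}$, with angle $\theta_0$. Since $u_0\ge2^{-1/2}$ and $1-u_0\ge1/(2k)$,
$$\sin\theta_0=2\sqrt{u_0(1-u_0)}\ge1/\sqrt k,\qquad\theta_0<3\pi/8.$$
As $\omega$ increases, $2\omega\theta_0$ thus moves in steps of length between $2/\sqrt k$ and $3\pi/4$. Within $\sqrt k$ steps it leaves any interval $(j\pi-\pi/8,\,j\pi+\pi/8)$, and it cannot jump into the next such interval.

Since $|\phi(x)|\ge\sin^2(2x)/4$, for every integer $M\ge\sqrt k$ we can therefore choose $\omega\in[M,2M]$ with $|\phi(\omega\theta_0)|\ge\sin^2(\pi/8)/4>1/28$. For this choice,
$$|f(u_0)|\ge\frac1{448M\sqrt k}.$$

**Step 5: A good set identifies the measure.** The least possible value of $\mathbb P(\max_{i\in S}X_i<v)$ is $(v-|f(v)|)^k$. So $v^*-\xi=u_0$, where $\xi=|f(v^*)|$. Since $f$ is $\frac12$-Lipschitz, $|f(u_0)|\le3\xi/2$, and hence $\xi\ge1/(672M\sqrt k)$.

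At $v^*$, the better group has distribution function $u_0$ and the other has $u_0+2\xi$. If $S$ contains at most $k/2$ arms of the better group, then
$$\mathbb P\big(\max_{i\in S}X_i<v^*\big)\ge u_0^{k/2}(u_0+2\xi)^{k/2}\ge\frac{1+k\xi}2\ge\frac12+\frac{\sqrt k}{1344M}.$$

Assume $\epsilon\le1/2800$ and take $M=\lfloor\sqrt k/(1400\epsilon)\rfloor$. Then $M\ge\sqrt k/(2800\epsilon)\ge\sqrt k$, and every $\epsilon$-good set has more than $k/2$ arms in the better group. No set is therefore $\epsilon$-good under both measures.

If $\epsilon\le c/\sqrt k$ with $c$ small, then $\omega>k$, and (5) proves part 2.

For part 1, couple the two runs query by query. By (6), their outputs differ with probability at most $Ce^{-c/\epsilon^2}$ times the expected number of queries under either measure. If both runs succeed with probability $3/4$, the outputs differ with probability at least $1/2$. ∎

## C Analysis of the Algorithm

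### C.1 Preliminaries

We prove Theorem 3.1 with $14\epsilon$ in place of $\epsilon$, for $\epsilon$ below a small absolute constant. Rescaling $\epsilon$ gives the stated form.

Put $\kappa=\epsilon^{-1}\log k$. The assumption on $k$ lets us take $k\ge\kappa^{40}$. With $C_1$ a large constant, set
$$m=\lfloor\epsilon k\rfloor,\qquad k'=k-3m,\qquad\lambda=\log(1/\epsilon),\qquad\gamma=\epsilon/\lambda^2,$$
$$\Lambda=\kappa^6,\qquad\beta=\kappa^8/k,\qquad\eta=\kappa^{-10},\qquad d=\lceil C_1\lambda\epsilon^{-2}\log^2(1/\eta)\rceil.$$
Then $d\le\kappa^3$ and $\gamma\ge\kappa^{-2}$, so
$$7^de^{-\gamma\Lambda}\le k^{-3}. \tag{7}$$

If $U$ is uniform and independent of $\bar X$, then $\Psi(\bar X,U)$ is uniform. Hence $\sum_iq_i(t)=nt$. Every $L_S$ is therefore nondecreasing and $n$-Lipschitz, with $L_S(0)=0$ and $L_S(1)=|S|$. Let $t_S(x)$ be the first time at which $L_S=x$.

Every winning probability is estimated from fresh queries to accuracy $7^{-d}\epsilon/(2k)$. We assume that all these estimates are accurate, and account for failures in Section C.5.

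### C.2 The Cutoff Set

**Lemma C.1.** *Cutoff stops within $n$ rounds. Its output satisfies $m\le|B|\le2m$, and $q_i(t)\le\beta$ whenever $i\notin B$ and $L_B(t)\le\Lambda$.*

*Proof.* Let $\sigma=\beta/8$. By (2), the algorithm estimates
$$s_i=\int H_A\,dq_i,\qquad H_A(t)=\prod_{j\in A}\Big(1-\frac{q_j(t)}{2\Lambda}\Big),$$
with error at most $\sigma$. So challengers have $s_i>2\sigma$, and the other arms outside $A$ have $s_i\le4\sigma$.

Let $r_i$ be the first time at which $q_i=\sigma$. Let $r(A)$ be the $\lceil m/2\rceil$-th smallest $r_j$ over $j\in A$. For $t\ge r(A)$,
$$H_A(t)\le e^{-\sigma m/(4\Lambda)}\le1/k\le\sigma.$$
Hence $s_i\le q_i(r(A))+\sigma$, and every challenger has $r_i<r(A)$. Each replacement thus strictly decreases $r(A)$, which takes at most $n$ values.

At termination, suppose $L_B(t)\le\Lambda$. Then $H_A\ge1/2$ on $[0,t]$. For $i\notin B$ this gives $q_i(t)\le2s_i\le\beta$. ∎

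From now on, let $t_0=t_B(\lambda)$ and $t_1=t_B(\Lambda)$. Thus $t_0\le t_1$, and $q_i(t_1)\le\beta$ for all $i\notin B$.

### C.3 Using Arms as a Clock

We use three classical facts.

- **Jackson.** An even, $2\pi$-periodic, $A$-Lipschitz function is uniformly within $CA/N$ of a cosine polynomial of degree at most $N$.
- **Markov.** If $\deg P\le d$ and $|P|\le1$ on $[0,1]$, then $|P'|\le2d^2$ on $[0,1]$.
- **Bernstein.** Under the same hypotheses, $|P(z)|\le(3+2\sqrt2)^d$ for complex $|z|\le1$.

**Lemma C.2.** *For each $\ell\in[\epsilon,\lambda]$ there are coefficients $c_0,\dots,c_d$, independent of $\nu$, with $\sum_a|c_a|\le7^d$ and the following property. Let $S$ be a set of $k'$ arms outside $B$, and let $Q$ be $S$ with at most one arm removed. Define*
$$K_Q(t)=\sum_{a=0}^dc_a\prod_{j\in Q}\Big(1-\frac ad\,q_j(t)\Big).$$
*Then for all $t\le t_1$,*
$$\mathbf 1\{t\le t_S(\ell-\epsilon)\}-2\eta\ \le\ K_Q(t)\ \le\ \mathbf 1\{t\le t_S(\ell+\epsilon)\}+2\eta.$$

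*Proof.* We first build a polynomial $P(u)=\sum_ac_au^a$ of degree at most $d$, mapping $[0,1]$ into $[0,1]$, such that
$$P(e^{-x/d})\ge1-\eta\ \text{ for }0\le x\le\ell-\tfrac\epsilon2,\qquad P(e^{-x/d})\le\eta\ \text{ for }x\ge\ell+\tfrac\epsilon2. \tag{8}$$

Write $u=\cos^2(\theta/2)$, so that $|du/d\theta|\le\sqrt{1-u}$. The two points $e^{-(\ell\pm\epsilon/2)/d}$ lie within $2\lambda/d$ of $1$ and are at least $\epsilon/(2d)$ apart. Their angles therefore differ by at least $\epsilon/\sqrt{8\lambda d}$.

Consider the function of $|\theta|$ that equals $4/5$ up to the first angle, equals $1/5$ from the second angle on, and is linear between them. By Jackson's theorem, it is within $1/10$ of a polynomial in $u$ of degree $O(\sqrt{\lambda d}/\epsilon)$.

Compose this polynomial with $z\mapsto\mathbb P(\mathrm{Bin}(N,z)>N/2)$, where $N=O(\log(1/\eta))$. Hoeffding's inequality gives (8). The resulting degree is $O(\sqrt{\lambda d}\,\epsilon^{-1}\log(1/\eta))$, which is at most $d$ when $C_1$ is large. Bernstein's bound and Cauchy's estimate give $\sum_a|c_a|\le(d+1)(3+2\sqrt2)^d\le7^d$.

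Now fix $t\le t_1$. Let $y_j=q_j(t)/d\le\beta/d$ and $Y=\sum_{j\in Q}y_j$. Expand the entire function
$$E(z)=\prod_{j\in Q}(1-zy_j)e^{zy_j}=\sum_{r\ge0}e_rz^r,\qquad e_0=1.$$
With $\mathcal D=u\,\frac{d}{du}$, we have
$$K_Q(t)=\sum_ac_ae^{-aY}E(a)=\sum_{r\ge0}e_r\,(\mathcal D^rP)(e^{-Y}).$$
Since $\mathcal D$ does not raise degrees, Markov's inequality gives $|\mathcal D^rP|\le(2d^2)^r$ on $[0,1]$.

Next, $(1-x)e^x=1-\sum_{r\ge2}(r-1)x^r/r!$, and the last sum is at most $x^2$ for $0\le x\le1$. As $2d^2y_j\le1$, it follows that
$$|K_Q(t)-P(e^{-Y})|\le\sum_{r\ge1}|e_r|(2d^2)^r\le\prod_{j\in Q}(1+4d^4y_j^2)-1\le e^{4d^2k\beta^2}-1\le\eta.$$
Finally, $dY=L_Q(t)$ is within $\beta\le\epsilon/2$ of $L_S(t)$. The claim now follows from (8). ∎

**Lemma C.3 (Measure).** *Let $S$ be a set of $k'$ arms outside $B$, let $\ell\in[\epsilon,\lambda]$, and put $t^\pm=t_S(\ell\pm\epsilon)$. From at most $n(d+1)$ estimated winning probabilities, one can compute numbers $\hat q_i$ for $i\notin B$, and a number $\hat p$, such that*
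$$(1-\epsilon/\lambda)\,q_i(\min\{t^-,t_0\})-\epsilon/k\ \le\ \hat q_i\ \le\ q_i(t^+)+\epsilon/k, \tag{9}$$
$$p_B(t^+)-\epsilon\ \le\ \hat p\ \le\ p_B(t^-)+\epsilon. \tag{10}$$

*Proof.* For $0\le a\le d$, query $i$ together with subsamples of $S\setminus\{i\}$ at rate $a/d$ and of $B$ at rate $\gamma$. This query has at most $1+k'+2m\le k$ arms. By (2), the probabilities that $i$ wins, combined with weights $c_a$, give
$$\int_0^1K_{S\setminus\{i\}}\,H\,dq_i,\qquad H(t)=\prod_{j\in B}(1-\gamma q_j(t)).$$

By (7), the interval $[t_1,1]$ contributes at most $k^{-3}$ in absolute value. On $[0,t_1]$ the measure $dq_i$ has mass at most $\beta$, so the error in Lemma C.2 contributes at most $2\eta\beta$. These two errors total at most $\epsilon/(2k)$, and estimation adds at most another $\epsilon/(2k)$. Moreover, $0\le H\le1$ everywhere, and $H\ge1-\gamma\lambda=1-\epsilon/\lambda$ on $[0,t_0]$. This proves (9).

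For (10), query all of $B$ with a subsample of $S$ at rate $a/d$, and record whether the winner lies in $B$. The weighted combination is now $\int K_S\,d(1-p_B)$. The interval $[t_1,1]$ has mass $p_B(t_1)\le e^{-\Lambda}$. By Lemma C.2 and (7), the integral therefore lies between $1-p_B(t^-)-\epsilon/2$ and $1-p_B(t^+)+\epsilon/2$. Let $\hat p$ be one minus its estimate. ∎

### C.4 One Set per Level

Let $L^*(t)$ be the maximum of $L_S(t)$ over sets $S$ of $k'$ arms outside $B$.

**Lemma C.4.** *For $\ell\in[\epsilon,\lambda]$, Level$(\ell)$ makes at most $n/\epsilon$ replacements. For every $t\le t_0$, its output $S$ satisfies*
$$L_S(t)<\ell-\epsilon\quad\Longrightarrow\quad L^*(t)<\ell+6\epsilon.$$

*Proof.* At a replacement, (9) gives $L_{S'}(t^+)\ge\ell+2\epsilon$. Since $L_{S'}$ is $n$-Lipschitz,
$$t_{S'}(\ell+\epsilon)\le t_S(\ell+\epsilon)-\epsilon/n.$$
This can happen at most $n/\epsilon$ times.

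At termination, any $k'$ estimates sum to less than $\ell+3\epsilon$. If $t\le t_0$ and $L_S(t)<\ell-\epsilon$, then $t\le\min\{t^-,t_0\}$. By (9), $(1-\epsilon/\lambda)L^*(t)<\ell+4\epsilon$. Since $\ell\le\lambda$, the claim follows. ∎

**Lemma C.5.** *If $t\le t_0$ and $|S|\le k$, then $p_S(t)\ge p_B(t)e^{-L^*(t)}-2\epsilon$.*

*Proof.* We have $L_{S\setminus B}\le(k/k')L^*$, and $1-q\ge e^{-q/(1-\beta)}$ for $0\le q\le\beta$. Also $k/(k'(1-\beta))\le1+4\epsilon$. Hence
$$p_S\ge p_B\,p_{S\setminus B}\ge p_Be^{-(1+4\epsilon)L^*}.$$
Now use $e^{-x}-e^{-(1+4\epsilon)x}\le4\epsilon xe^{-x}\le2\epsilon$. ∎

### C.5 Proof of Theorem 3.1

We repeatedly use that $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$.

**Expected reward.** By (3), $\sum_j\alpha_j\le I(\rho^*)=1$. So $R$ is well defined and $\mathbb E|R|\le k'$. By Chebyshev's inequality, $|B\cup R|>k$ with probability at most $k/m^2\le\epsilon$. Independent inclusion gives
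$$\mathbb E\,p_{B\cup R}(t)\le p_B(t)\exp\Big(-\sum_j\alpha_jL_{S_j}(t)\Big).$$
For $t>t_0$, this is at most $p_B(t)\le e^{-\lambda}=\epsilon$.

For $t\le t_0$, put $x=\min\{L^*(t),\lambda\}$. Let $j^*$ be the largest index with $\ell_{j^*}\le x-6\epsilon$, or $0$ if there is none. Then $\ell_{j^*}\ge x-7\epsilon$. By Lemma C.4,
$$\sum_j\alpha_jL_{S_j}(t)\ge\sum_{j\le j^*}\alpha_j(\ell_j-\epsilon)\ge g(\ell_{j^*})-\epsilon\ge g(x)-8\epsilon.$$
Also $e^{-g(x)}\le\rho^*+e^{-x}\le\rho^*+e^{-L^*(t)}+\epsilon$. Combining these bounds with Lemma C.5,
$$\mathbb E\,p_{B\cup R}(t)\le p_S(t)+\rho^*+11\epsilon\qquad\text{for all }t\text{ and all }|S|\le k.$$

Now integrate, using $\mu(S)=\int_0^1\big(1-p_S(t(v))\big)\,dv$. An oversized set adds at most $\epsilon$ to the error. Allowing the estimates to fail with probability $\delta=\epsilon$ adds at most another $\epsilon$. The error is therefore at most $\rho^*+13\epsilon$.

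**Median.** Compute $B$ and the sets $S_j$ as in Mix. For $3\le j\le J$, let $\hat p_j$ be the number $\hat p$ returned by Measure$(S_j,\ell_j-2\epsilon)$. *Accept* $j$ if
$$\hat p_je^{-\ell_j}>1/2+9\epsilon.$$
Return $B\cup S_j$ for the largest accepted $j$, or $B$ if no index is accepted.

Let $t^*$ be the first time at which $\min_{|S|\le k}p_S=1/2$. Then $t^*\le t(v^*)$, so it suffices to prove $p_{\widehat S}(t^*)\le1/2+14\epsilon$. Write $p=p_B(t^*)$. Since $p\ge1/2$, we have $L_B(t^*)\le\log2$, and so $t^*\le t_0$. Lemmas C.4 and C.5 now give
$$L_{S_j}(t^*)<\ell_j-\epsilon\quad\Longrightarrow\quad pe^{-\ell_j}\le pe^{-L^*(t^*)}+6\epsilon\le1/2+8\epsilon. \tag{11}$$
This has two consequences.

- *If $j$ is accepted, then $L_{S_j}(t^*)\ge\ell_j-3\epsilon$.* Otherwise $t^*<t_{S_j}(\ell_j-3\epsilon)$, so $\hat p_j\le p+\epsilon$ by (10). Then (11) contradicts acceptance.
- *If $j$ is rejected, then $pe^{-\ell_j}\le1/2+10\epsilon$.* If $t^*\ge t_{S_j}(\ell_j-\epsilon)$, this holds because (10) gives $p\le\hat p_j+\epsilon$. Otherwise (11) applies.

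The index $J$ is rejected, since $e^{-\ell_J}\le2\epsilon$. So if $j$ is the largest accepted index, then $j+1$ is rejected, and
$$p_{B\cup S_j}(t^*)\le pe^{-(\ell_j-3\epsilon)}\le pe^{-\ell_{j+1}}+4\epsilon\le1/2+14\epsilon.$$
If no index is accepted, then $p\le pe^{-\ell_3}+3\epsilon\le1/2+13\epsilon$.

**Number of queries.** Stop each loop once it exceeds the bound in Lemma C.1 or C.4. The algorithm then estimates at most $n^2\kappa^7$ probabilities. By Hoeffding's inequality and a union bound, $O(49^dk^2\epsilon^{-2}\log(n/\delta))$ queries per probability make all estimates accurate with probability $1-\delta$. Since $\kappa^{40}\le k\le n$, the total is $O(n^5\,49^d\log(1/\delta))$.

If $\log k\le\epsilon^{-6}$, then $d=O(\epsilon^{-2}\log^3(1/\epsilon))$. Otherwise $d=O(\sqrt{\log k}\,(\log\log k)^2)$, and $49^d=O(k)$. Both cases give the stated bound. ∎

## D Proof of Theorem 4.1: Queries of Size Exactly $k$

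Give each arm an infinite list of positive integers, called *slots*. At each of its slots, the arm tosses an independent coin with success probability $1-2^{-1/k}$. Its reward is $1/s$, where $s$ is its first successful slot.

Let $F$ be the law with slots $1,4,6,8,\dots$, and let $F'$ be the law with slots $2,3,5,7,\dots$. One measure gives law $F$ to the first $k$ arms and $F'$ to the other $k$. The second measure exchanges the two laws.

Consider a query with $a$ arms from the first group and $k-a$ from the second. Put $x=2^{-a/k}$ and $y=2^{-(k-a)/k}$, so that $xy=1/2$. The pair of slots $(2l-1,2l)$ is reached without a success with probability $2^{-(l-1)}$. Given that it is reached, the first group wins in this pair with probability $1-x$ if it holds the earlier slot, and $y(1-x)$ if it holds the later one.

The first pair has weight $1$, and all later pairs together also have weight $1$. Each group holds the earlier slot in exactly one of these two parts. So under either measure, the first group wins with probability $(1-x)(1+y)$. The winner is uniform within its group, so the feedback laws agree.

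Finally, $v^*=1$, since the $k$ arms of law $F$ reach $1$ with probability $1/2$. A set with at most $k/2$ such arms reaches $1$ with probability at most $1-2^{-1/2}$. For $\epsilon<2^{-1/2}-1/2$, an $\epsilon$-good set must therefore have more than $k/2$ arms of law $F$. No set of size at most $k$ does so under both measures. ∎
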